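\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Loss}{Loss}
\newcommand{\K}{\mathcal{K}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newenvironment{Question}{\trivlist\item[]\itshape}{\endtrivlist}

\title{When is one loss function more selective than another?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Every computable proper mixable loss function determines a notion of randomness
  of a data sequence with respect to a prediction algorithm.
  Vovk proved that the log loss function gives the strongest of these notions
  and identified the smooth binary loss functions that share this property.
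  This note determines all implications between the notions,
  for any finite number of labels and without smoothness:
  randomness under $\lambda$ implies randomness under $\Lambda$ exactly when
  some multiple of the entropy of $\lambda$ minus the entropy of $\Lambda$ is concave.
  This is a special case of a criterion that covers all computable proper loss functions,
  mixable or not, provided competitors may fall only a bounded amount behind
  the algorithm being tested.
  Without this proviso, which changes nothing in the mixable case,
  Vovk's theorem fails for every non-mixable loss function.
  We also show that the Brier and spherical loss functions are equivalent
  and that all bounded loss functions taken together
  are still less selective than the log loss function.
\end{abstract}

\section{Introduction}

A probabilistic prediction algorithm can be optimal for a data sequence under one loss function
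and far from optimal under another.
Whoever evaluates such algorithms therefore needs to know
which loss functions make which others redundant.
Vovk \cite{Vovk:2015}, extending \cite{Vovk:2001},
formalized optimality as randomness of the sequence with respect to the algorithm
and proved two theorems for binary labels.
His Theorem~1 says that randomness under the log loss function
implies randomness under every computable proper mixable loss function.
His Theorem~2 says which infinitely differentiable loss functions of this class
can take the place of the log loss function;
he calls them fundamental.

These theorems describe the top of an order on loss functions.
Our main result, Theorem~\ref{thm:main}, describes the whole order.
It applies to an arbitrary pair of computable proper loss functions on a finite set of labels,
assumes neither smoothness nor mixability,
and contains both of Vovk's theorems.
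For non-mixable loss functions randomness first has to be defined.
The definition in Section~\ref{sec:repetitive} agrees with Vovk's whenever his applies,
and Theorem~\ref{thm:literal} shows that under the more literal extension
his Theorem~1 holds for no loss function beyond those he treated.
Theorem~\ref{thm:family} separates a loss function from infinitely many others at once.
Section~\ref{sec:quantitative} finds the best coefficient in the inequality
between randomness deficiencies and the best exponent for their growth.
(The arXiv source file of \cite{Vovk:2015} asks for this coefficient and this exponent
in a passage that is not typeset.
It also asks for the removal of smoothness and of mixability,
suggesting for the latter a Schnorr-type definition different from ours.)

The closest later work is by Cabrera Pacheco and Williamson \cite{CPW:2023},
who restate Vovk's curvature conditions geometrically for twice differentiable loss functions,
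and by Painsky and Wornell \cite{PW:2020},
who bound the divergences of smooth convex proper loss functions
by the Kullback--Leibler divergence.
Both papers make analytic comparisons with the log loss function,
whereas our subject is the implications between notions of randomness.
Chernov and Vovk \cite{CV:2009} and, recently, Liu, Luo, and Ratliff \cite{LLR:2026}
construct algorithms that perform well under many loss functions simultaneously;
for us the algorithm is given.
Frongillo and Nobel \cite{FN:2020} study how unpredictability depends on the loss function
in the different setting of finite-memory predictors and average loss.

\section{Loss Functions}

Let $\Y$ be a finite set of at least two labels,
$\PP$ the simplex of probability distributions on $\Y$,
and $\PP^\circ$ the set of distributions with full support.
We write $\E_r f:=\sum_y r(y)f(y)$, with $0\cdot\infty:=0$.
A \emph{loss function} is a map $\lambda:\PP\times\Y\to[0,\infty]$
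that is finite on $\PP^\circ\times\Y$.
The vector $\lambda(p,\cdot)$ is abbreviated to $\lambda(p)$,
and operations on vectors and inequalities between them are coordinatewise.

We call $\lambda$ \emph{computable} if $e^{-\lambda}$ is a computable real function,
so that $\lambda$ is continuous as a map to $[0,\infty]$.
It is \emph{proper} if $\E_r\lambda(r)\le\E_r\lambda(p)$ for all $r,p\in\PP$.
A \emph{superprediction} is a vector $b$ with $b\ge\lambda(q)$ for some $q\in\PP$.
For $\eta>0$, we call $\lambda$ \emph{$\eta$-mixable} if the compact set
$\{e^{-\eta b}: b\text{ is a superprediction}\}$ is convex,
and \emph{mixable} if this holds for some $\eta$.
Computable proper loss functions are called \emph{CP},
and the mixable ones among them \emph{CPM}, as in \cite{Vovk:2015}.
All loss functions below are CP.

The \emph{entropy} and the \emph{divergence} of $\lambda$ are
\[
  H_\lambda(r):=\E_r\lambda(r),
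  \qquad
  d_\lambda(r,p):=\E_r\lambda(p)-H_\lambda(r)\in[0,\infty].
\]
The function $\E_r\lambda(p)$ is lower semicontinuous in $(r,p)$,
and $H_\lambda(r)=\inf_{p\in\PP^\circ}\E_r\lambda(p)$ is an infimum of affine functions.
Hence $H_\lambda$ is finite, concave, and continuous,
and $d_\lambda$ is lower semicontinuous and is convex in $r$.

We will use the following \emph{approximation principle}:
if $f$ is lower semicontinuous on $\PP\times\PP$, $C>0$,
and $f(r,p)\le Cd_\lambda(r,p)$ for all rational $r,p\in\PP^\circ$,
then $f\le Cd_\lambda$ everywhere.
Indeed, approximating first $p$ and then $r$, we can find rational $r_n,p_n\in\PP^\circ$
with $(r_n,p_n)\to(r,p)$ and $d_\lambda(r_n,p_n)\to d_\lambda(r,p)$.

\subsection*{Examples}

Let $e_y$ be the distribution concentrated at $y$ and $\|\cdot\|$ the Euclidean norm.
The \emph{log}, \emph{Brier}, and \emph{spherical} loss functions are
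\[
  -\ln p(y),
  \qquad
  \tfrac12\|p-e_y\|^2,
  \qquad
  1-p(y)/\|p\|.
\]
Their entropies are the Shannon entropy $H_{\ln}$, $\frac12(1-\|p\|^2)$, and $1-\|p\|$,
and $d_{\ln}$ is the Kullback--Leibler divergence.
When $\Y=\{0,1\}$ we identify $p$ with $p(1)$ and write $\lambda_y(p)$ for $\lambda(p,y)$.
For smooth binary $\lambda$, propriety gives
\begin{equation}\label{eq:binary}
  -H_\lambda''(p)=\frac{\lambda_0'(p)}{p}=\frac{-\lambda_1'(p)}{1-p}.
\end{equation}

\subsection*{Domination and Mixability}

The three lemmas of this subsection are essentially known.
The first is a form of Levin's lemma (see \cite{CKZV:2010}),
the second is standard for Bregman divergences,
and versions of the third appear in \cite{CKZV:2010} and \cite{ERW:2012}.
We prove them to make sure that no smoothness is needed.

\begin{lemma}\label{lem:super}
  A vector $b\in(-\infty,\infty]^{\Y}$ is a superprediction
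  if and only if $\E_r b\ge H_\lambda(r)$ for all $r\in\PP$.
\end{lemma}
\begin{proof}
  ``Only if'' is propriety.
  For ``if'', consider the closed sets $A_y:=\{q:\lambda(q,y)\le b(y)\}$.
  Since $\E_q\lambda(q)\le\E_q b$, each $q$ lies in $A_y$ for some $y$ with $q(y)>0$.
  By the Knaster--Kuratowski--Mazurkiewicz lemma,
  closed sets with this property have a common point.
\end{proof}

\begin{lemma}\label{lem:domination}
  For $C>0$ the following are equivalent:
  \begin{enumerate}
  \item[(i)] $d_\Lambda\le Cd_\lambda$;
  \item[(ii)] every point of $\PP^\circ$ has a neighbourhood $U$
    such that $d_\Lambda\le Cd_\lambda$ on $U\times U$;
  \item[(iii)] $CH_\lambda-H_\Lambda$ is concave.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Put $G:=CH_\lambda-H_\Lambda$.
  For $p\in\PP^\circ$ the affine function $\ell_p(r):=\E_r(C\lambda(p)-\Lambda(p))$ satisfies
  \[
    \ell_p(r)-G(r)=Cd_\lambda(r,p)-d_\Lambda(r,p).
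  \]
  Clearly (i) implies (ii).
  Under (ii), $G$ is locally a minimum of affine functions.
  So it is concave on $\PP^\circ$ and, by continuity, on $\PP$.
  Now assume (iii). As $r\to p$,
  \[
    0\le d_\lambda(r,p)\le d_\lambda(r,p)+d_\lambda(p,r)
    =\langle r-p,\lambda(p)-\lambda(r)\rangle=o(\|r-p\|),
  \]
  and likewise for $\Lambda$.
  Thus $\ell_p$ is tangent to the concave function $G$, and $G\le\ell_p$.
  The approximation principle gives (i).
\end{proof}

Recall the Gibbs variational formula: for $p\in\PP^\circ$ and $f\in\mathbb{R}^{\Y}$,
\begin{equation}\label{eq:Gibbs}
  \ln\E_p e^f=\max_{r\in\PP}\bigl(\E_r f-d_{\ln}(r,p)\bigr).
\end{equation}

\begin{lemma}\label{lem:mixability}
  The following are equivalent:
  \begin{enumerate}
  \item[(i)] $\lambda$ is $\eta$-mixable;
  \item[(ii)] $\E_p e^{\eta(\lambda(p)-\lambda(q))}\le1$ for all $p,q\in\PP^\circ$;
  \item[(iii)] $\eta d_\lambda\le d_{\ln}$.
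  \end{enumerate}
\end{lemma}
\begin{proof}
  Since $\sup_{q\in\PP^\circ}\E_r(\lambda(p)-\lambda(q))=d_\lambda(r,p)$,
  (ii) and (iii) are equivalent by \eqref{eq:Gibbs} and the approximation principle.
  For $q,q'\in\PP^\circ$ and $\alpha\in[0,1]$ let
  \[
    b_\alpha:=-\tfrac1\eta\ln\bigl((1-\alpha)e^{-\eta\lambda(q')}+\alpha e^{-\eta\lambda(q)}\bigr).
  \]
  By continuity and compactness, (i) holds if and only if all such $b_\alpha$ are superpredictions.
  If they are, take $q':=p$.
  Then $\E_p b_\alpha\ge H_\lambda(p)=\E_p b_0$,
  and differentiating at $\alpha=0$ gives (ii).
  Conversely, (ii) gives $\E_p e^{\eta(\lambda(p)-b_\alpha)}\le1$.
  By Jensen's inequality, $\E_p b_\alpha\ge H_\lambda(p)$ for all $p\in\PP^\circ$,
  hence for all $p\in\PP$, and Lemma~\ref{lem:super} applies.
\end{proof}

\section{Repetitive Predictions}
\label{sec:repetitive}

We keep the protocol and notation of \cite{Vovk:2015}.
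Observations belong to $\Z:=\X\times\Y$, where $\X$ is a fixed nonempty finite set of objects.
The empty sequence is $\Box$, the length of $\sigma\in\Z^*$ is $|\sigma|$,
and $\zeta^T$ consists of the first $T$ observations of $\zeta\in\Z^\infty$.
A \emph{prediction algorithm} is a computable map $F:\Z^*\times\X\to\PP$,
and $\Loss^\lambda_F(\sigma)$ is the sum of the losses of its predictions along $\sigma$.

A function $L:\Z^*\to(-\infty,\infty]$ is a \emph{superloss process} under $\lambda$
if for all $\sigma$ and $x$ there is $q\in\PP$ with
$L(\sigma,x,\cdot)\ge L(\sigma)+\lambda(q)$.
Suppose $\lambda$ is $\eta$-mixable.
Then a \emph{mixture} $-\frac1\eta\ln\sum_j w_je^{-\eta L_j}$ of superloss processes,
with positive weights making the sum finite at $\Box$, is again a superloss process.
Moreover, there is a real-valued upper semicomputable superloss process $\K^\lambda$,
the \emph{predictive complexity},
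such that $\K^\lambda\le L+O(1)$ for every upper semicomputable superloss process $L$
(\cite{VW:1998,Kalnishkan:2015}; see also \cite{Vovk:2015}, Section~3).
The \emph{randomness deficiency} is
\[
  D^\lambda_F:=\Loss^\lambda_F-\K^\lambda.
\]
It is lower semicomputable and bounded below,
and Vovk calls $\zeta$ random with respect to $F$ under $\lambda$
if $\sup_T D^\lambda_F(\zeta^T)<\infty$.

\subsection*{Randomness without Mixability}

Let $\lambda$ be any CP loss function.
A \emph{$\lambda$-test} for $F$ is a lower semicomputable function $V:\Z^*\to[0,\infty]$
such that $V(\Box)<\infty$ and
\begin{equation}\label{eq:test}
  \E_r V(\sigma,x,\cdot)\le V(\sigma)+d_\lambda\bigl(r,F(\sigma,x)\bigr)
  \qquad\text{for all }\sigma\in\Z^*,\ x\in\X,\ r\in\PP.
\end{equation}
We say that $\zeta$ is \emph{random with respect to $F$ under $\lambda$}
if $\sup_T V(\zeta^T)<\infty$ for every $\lambda$-test $V$ for $F$.

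By Lemma~\ref{lem:super}, as long as the losses are finite,
\eqref{eq:test} says that $\Loss_F^\lambda-V$ is a superloss process.
So $V-V(\Box)$ is the advantage of a competitor over $F$,
and $V\ge0$ means that the competitor is never more than $V(\Box)$ behind.

\begin{lemma}\label{lem:basic}
  \begin{enumerate}
  \item[(a)] Every $\lambda$-test for $F$ satisfies $V\le V(\Box)+\Loss^\lambda_F$.
  \item[(b)] If $\zeta$ is random with respect to $F$ under $\lambda$,
    then $\Loss^\lambda_F(\zeta^T)<\infty$ for all $T$.
  \item[(c)] Fix the objects and draw the $t$th label from a distribution $r_t$,
    which may depend on the past.
    If the predictions $p_t$ of $F$ satisfy $d_\lambda(r_t,p_t)\le\epsilon_t$
    for constants $\epsilon_t$ with $\sum_t\epsilon_t<\infty$,
    the resulting sequence is almost surely random with respect to $F$ under $\lambda$.
  \end{enumerate}
\end{lemma}
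\begin{proof}
  For (a), take $r:=e_y$ in \eqref{eq:test}.
  For (b), suppose $\tau$ is the shortest prefix of $\zeta$ with infinite loss.
  The function equal to $\infty$ on $\tau$ and its extensions and to $0$ elsewhere is then a test.
  For (c), if $V$ is a test, $V(\zeta^T)+\sum_{t>T}\epsilon_t$ is a nonnegative supermartingale
  and so is almost surely bounded; and there are only countably many tests.
\end{proof}

The next proposition shows that for CPM loss functions our notion of randomness is Vovk's.

\begin{proposition}\label{prop:agree}
  Let $\lambda$ be CPM.
  Every $\lambda$-test $V$ for $F$ satisfies $V\le D^\lambda_F+O(1)$,
  and some $\lambda$-test $V$ for $F$ satisfies $V\ge D^\lambda_F$.
\end{proposition}
\begin{proof}
  Given a test $V$, let $L:=\Loss^\lambda_F-V$ where $\Loss_F^\lambda$ is finite
  (there $V$ is finite by Lemma~\ref{lem:basic}(a)) and $L:=\infty$ elsewhere.
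  This function is upper semicomputable.
  If $L(\sigma)<\infty$, then $\E_r L(\sigma,x,\cdot)-L(\sigma)\ge H_\lambda(r)$ for all $r$:
  either the left-hand side is infinite or this is \eqref{eq:test}.
  By Lemma~\ref{lem:super}, $L$ is a superloss process,
  and $\K^\lambda\le L+O(1)$ is the first claim.

  For the second, take a rational $\eta$ such that $\lambda$ is $\eta$-mixable
  (by Lemma~\ref{lem:mixability}, $\eta$ can always be decreased),
  and let $L$ be the mixture of $\Loss^\lambda_F$ and $\K^\lambda$ with weights $1$ and $1$.
  Then
  \[
    V:=\Loss^\lambda_F-L=\tfrac1\eta\ln\bigl(1+e^{\eta D^\lambda_F}\bigr)\ge\max(D_F^\lambda,0)
  \]
  is lower semicomputable,
  and it satisfies \eqref{eq:test} because $L$ is a real-valued superloss process.
\end{proof}

\section{A Criterion of Selectivity}

Write $\lambda\Rightarrow\Lambda$ if, for every prediction algorithm $F$,
every sequence that is random with respect to $F$ under $\lambda$
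is also random with respect to $F$ under $\Lambda$.
Let
\[
  h(r,s):=\sum_y\Bigl(\sqrt{r(y)}-\sqrt{s(y)}\Bigr)^2=2-2\sum_y\sqrt{r(y)s(y)}
\]
be the squared Hellinger distance, and define the \emph{reduced divergence} of $\Lambda$ by
\begin{equation}\label{eq:reduced}
  \delta_\Lambda(r,p):=\min_{s\in\PP}\bigl(h(r,s)+d_\Lambda(s,p)\bigr).
\end{equation}
By compactness, the minimum is attained and $\delta_\Lambda$ is lower semicontinuous.
Taking $s:=r$ and $s:=p$ shows that $\delta_\Lambda\le d_\Lambda$ and $\delta_\Lambda\le h\le2$.
The use of $h$ in questions of this kind goes back to Kakutani \cite{Kakutani:1948}
and, for Martin-L\"of randomness, to Vovk \cite{Vovk:1987}.

\begin{theorem}\label{thm:main}
  Let $\lambda$ and $\Lambda$ be CP loss functions.
  Then $\lambda\Rightarrow\Lambda$ if and only if
  \begin{equation}\label{eq:criterion}
    \delta_\Lambda\le Cd_\lambda\quad\text{for some }C>0.
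  \end{equation}
  If $\Lambda$ is mixable, \eqref{eq:criterion} is equivalent to
  \begin{equation}\label{eq:concave}
    CH_\lambda-H_\Lambda\text{ is concave}\quad\text{for some }C>0.
  \end{equation}
\end{theorem}

The part ``only if'' holds in a stronger form,
in which one counterexample serves a whole family of loss functions.
The family need not be effectively enumerable.

\begin{theorem}\label{thm:family}
  Let $\Lambda$ be a CP loss function and $\mathcal{L}$ a nonempty set of CP loss functions
  that is closed under addition.
  Suppose no $\lambda\in\mathcal{L}$ satisfies \eqref{eq:criterion}.
  Then there are a prediction algorithm $F$ with values in $\PP^\circ$ and a sequence $\zeta$
  that is random with respect to $F$ under every $\lambda\in\mathcal{L}$ but not under $\Lambda$.
\end{theorem}

Before the proofs we draw three consequences.
Call $\lambda$ \emph{fundamental} if $\lambda\Rightarrow\Lambda$ for every CP $\Lambda$.

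\begin{corollary}\label{cor:fundamental}
  The log loss function is fundamental.
  A CP loss function $\lambda$ is fundamental if and only if
  $CH_\lambda-H_{\ln}$ is concave for some $C>0$.
\end{corollary}
\begin{proof}
  We have $\delta_\Lambda\le h\le d_{\ln}$ for every $\Lambda$,
  which gives the first claim.
  Hence $\lambda$ is fundamental if and only if $\lambda\Rightarrow\ln$,
  and the log loss function is mixable.
\end{proof}

This contains Theorem~1 of \cite{Vovk:2015}.
For smooth binary loss functions, \eqref{eq:binary} turns \eqref{eq:concave}
into $\Lambda_0'\le C\lambda_0'$.
When $\Lambda$ is the log loss function this reads $\inf_p(1-p)\lambda_0'(p)>0$,
which is Theorem~2 of \cite{Vovk:2015}.

\begin{corollary}
  For any finite $\Y$, the Brier and spherical loss functions
  determine the same notion of randomness.
\end{corollary}
\begin{proof}
  The second derivatives of $-H_\lambda$ at $p$ along a unit vector $v$ with $\sum_y v(y)=0$ are
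  \[
    \sum_y\frac{v(y)^2}{p(y)}\ge1,
    \qquad
    1,
    \qquad
    \frac{\|p\|^2-\langle p,v\rangle^2}{\|p\|^3}
  \]
  for the log, Brier, and spherical loss functions, respectively.
  Since $v$ is never parallel to $p\in\PP$,
  compactness puts the last expression between two positive constants.
  So the Brier and spherical loss functions are mixable
  (Lemmas~\ref{lem:domination} and~\ref{lem:mixability})
  and satisfy \eqref{eq:concave} in both directions.
\end{proof}

\begin{corollary}\label{cor:bounded}
  There are a prediction algorithm $F$ with values in $\PP^\circ$ and a sequence
  that is random with respect to $F$ under every bounded CP loss function
  but not under the log loss function.
\end{corollary}
\begin{proof}
  Bounded loss functions are closed under addition and have bounded divergences,
  whereas $d_{\ln}$ is unbounded.
  Apply Lemma~\ref{lem:domination} and Theorems~\ref{thm:main} and~\ref{thm:family}.
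\end{proof}

The proofs rest on two lemmas.
Together they say that $\delta_\Lambda(r,p)$ is, to within a constant factor,
the largest expected gain in a bounded utility that a competitor can make in one step
against the prediction $p$ when the label is drawn from $r$.
Put $\phi(u):=u/(1+u)$ for $u>-1$ and $\phi(\infty):=1$.

\begin{lemma}\label{lem:upper}
  Let $p\in\PP$, $a\in[0,\infty)$, and $b\in[0,\infty]^{\Y}$.
  If $\E_s b\le a+d_\Lambda(s,p)$ for all $s\in\PP$,
  then $\E_r\phi(b)\le\phi(a)+\delta_\Lambda(r,p)$ for all $r\in\PP$.
\end{lemma}
\begin{proof}
  Let $s$ attain the minimum in \eqref{eq:reduced}, and put $z:=(1+b)/(1+a)$.
  Then $\E_s z\le1+d_\Lambda(s,p)<\infty$.
  For every $y$ we have $r(y)/z(y)+s(y)z(y)\ge2\sqrt{r(y)s(y)}$;
  if $z(y)=\infty$, then $s(y)=0$ and both sides vanish.
  Summing over $y$ gives
  \[
    1-\E_r(1/z)\le\E_s z-1+h(r,s)\le\delta_\Lambda(r,p).
  \]
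  It remains to note that $\phi(b)-\phi(a)=(1-1/z)/(1+a)$.
\end{proof}

\begin{lemma}\label{lem:lower}
  For any $r,p\in\PP^\circ$ there are $q\in\PP$ and $g\in(-1,2]^{\Y}$ such that
  \[
    g\le\Lambda(p)-\Lambda(q),
    \qquad
    \E_r\bigl(g-g^2/4\bigr)\ge\delta_\Lambda(r,p)/32.
  \]
\end{lemma}
\begin{proof}
  Let $s$ attain the minimum in \eqref{eq:reduced}.
  Then $s\in\PP^\circ$.
  Otherwise, replacing $s$ by $(1-u)s+ur$ with small $u>0$
  would decrease $h(r,s)$ by an amount of order $\sqrt u$
  and, by convexity, increase $d_\Lambda(s,p)$ by at most $u\,d_\Lambda(r,p)$.

  Put $\rho:=\sqrt{r/s}$ and $h:=h(r,s)$, so that $\E_s\rho=1-h/2$ and $\E_s(\rho-1)^2=h$.
  The gradient of $h(r,\cdot)$ at $s$ is $1-\rho$.
  Moving from $s$ towards any $s'\in\PP$,
  and using the minimality of $s$ and the convexity of $d_\Lambda(\cdot,p)$, we get
  \[
    0\le d_\Lambda(s',p)-d_\Lambda(s,p)+\E_{s'}(1-\rho)-h/2.
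  \]
  Define $\kappa:=d_\Lambda(s,p)+h/2$ and $f:=\rho-1+\kappa>-1$.
  The last inequality says that $\E_{s'}f\le d_\Lambda(s',p)$ for all $s'$,
  so $f\le\Lambda(p)-\Lambda(q)$ for some $q$ by Lemma~\ref{lem:super}.
  Since $\delta_\Lambda(r,p)/2\le\kappa\le2$,
  \[
    \E_r\phi(f)
    =1-\E_s\frac{\rho^2}{\rho+\kappa}
    =\frac h2+\kappa\E_s\frac{\rho}{\rho+\kappa}
    \ge\kappa\E_s\left(\frac{(\rho-1)^2}{4}+\frac{\rho}{\rho+2}\right)
    \ge\frac{\kappa}{16}
  \]
  (for the last step, consider $\rho\le1/2$ and $\rho>1/2$ separately).
  Finally, let $g:=\min(f,2)$.
  Where $f\le2$ we have $\phi(f)=f-f^2/(1+f)\le g-g^2/4$,
  and where $f>2$ we have $\phi(f)<1=g-g^2/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:family}]
  The algorithm $F$ will devote a block of trials to every program
  that appears to compute a loss function violating \eqref{eq:criterion}.
  The family $\mathcal{L}$ will enter only through the choice of the data.

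  \emph{The blocks.}
  Number the programs $1,2,\dots$ so that each CP loss function has infinitely many numbers.
  For each $i$, search for rational $r,p,q\in\PP^\circ$ and rational $g\in[-1,2]^{\Y}$ such that
  \begin{equation}\label{eq:search}
    g<\Lambda(p)-\Lambda(q),
    \qquad
    \E_r(g-g^2/4)>0,
    \qquad
    \E_r g>4^i d_\lambda(r,p),
  \end{equation}
  where approximations to the values of $\lambda$ are taken from program $i$.
  The first two conditions do not involve this program,
  so they hold whenever the search halts,
  even if the program does not compute a loss function.

  The search does halt if $i$ is a number of some $\lambda\in\mathcal{L}$.
  Indeed, by the approximation principle there are rational $r,p\in\PP^\circ$
  with $\delta_\Lambda(r,p)>32\cdot4^i d_\lambda(r,p)$.
  Take $g$ and $q$ from Lemma~\ref{lem:lower},
  decrease $g$ slightly to a rational vector,
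  and then move $q$ to a nearby rational point of $\PP^\circ$.

  Run all searches in parallel; infinitely many of them halt.
  When search $i$ halts with $r_i,p_i,q_i,g_i$,
  put $\mu_i:=\E_{r_i}g_i\in(0,2]$
  and let \emph{block $i$} consist of the next $N_i:=\lceil2^i/\mu_i\rceil$ unassigned trials.
  The algorithm $F$ predicts $p_i$ throughout block $i$.

  \emph{The test.}
  For every $i\ge1$ open an account holding $9\cdot2^{-i}$.
  It changes only at those trials of block $i$ at which it holds at least $2^{-i}$,
  and then it changes by $2^{-i}g_i(y)$, where $y$ is the label.
  The accounts stay nonnegative, and their sum $V$ is computable.
  As $\E_s(2^{-i}g_i)\le d_\Lambda(s,p_i)$ for all $s$ by \eqref{eq:search},
  $V$ is a $\Lambda$-test for $F$.

  Suppose the labels in block $i$ are drawn independently from $r_i$,
  and let $S_n$ be the sum of the first $n$ values $g_i(y)$ in the block.
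  From $e^{-u}\le1-u+u^2$ for $|u|\le1$ and $\E_{r_i}g_i^2\le4\mu_i$ we get
  $\E_{r_i}e^{-g_i/8}\le1-\mu_i/16$.
  So $\exp(n\mu_i/16-S_n/8)$ is a nonnegative supermartingale starting from $1$.
  By Ville's inequality, with probability at least $1-1/e$,
  \[
    S_n>n\mu_i/2-8\quad\text{for all }n\le N_i.
  \]
  On this event account $i$ never falls below $2^{-i}$ and ends with at least $1/2$.

  \emph{The data.}
  The set $\mathcal{L}$ is countable; list it as $\lambda^1,\lambda^2,\dots$, allowing repetitions.
  Choose $i_1<i_2<\cdots$ so that $i_n$ is a number of
  $\lambda^1+\dots+\lambda^n\in\mathcal{L}$.
  Fix the objects and draw all labels independently:
  in block $i$ from $r_i$ if $i\in\{i_1,i_2,\dots\}$, and from $p_i$ otherwise.
  By the second Borel--Cantelli lemma,
  almost surely infinitely many accounts end with at least $1/2$,
  so that $V(\zeta^T)\to\infty$.
  On the other hand, divergences add when loss functions are added,
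  and so for $i=i_n$ with $n\ge m$ the last condition in \eqref{eq:search} gives
  \[
    N_i\,d_{\lambda^m}(r_i,p_i)\le N_i\mu_i4^{-i}\le(2^i+2)4^{-i}.
  \]
  These bounds are summable,
  the blocks $i_1,\dots,i_{m-1}$ contribute a finite amount of divergence,
  and the remaining blocks contribute none.
  By Lemma~\ref{lem:basic}(c),
  $\zeta$ is almost surely random with respect to $F$ under every $\lambda^m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  The part ``only if'' is Theorem~\ref{thm:family}
  for $\mathcal{L}:=\{\lambda,2\lambda,3\lambda,\dots\}$.
  For the part ``if'', assume \eqref{eq:criterion} with an integer $C$,
  and let $\zeta$ be random with respect to $F$ under $\lambda$.

  \emph{Finiteness of the losses.}
  We first check that $\lambda(p,y)<\infty$ implies $\Lambda(p,y)<\infty$.
  Suppose $\lambda(p,y)<\infty=\Lambda(p,y)$, and put $r_u:=(1-u)p+ue_y$.
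  Every $s$ with $d_\Lambda(s,p)<\infty$ has $s(y)=0$ and hence $h(r_u,s)\ge u$.
  So $\delta_\Lambda(r_u,p)\ge u$.
  But propriety and continuity give, as $u\downarrow0$,
  \[
    d_\lambda(r_u,p)
    =(1-u)\E_p\bigl(\lambda(p)-\lambda(r_u)\bigr)+u\bigl(\lambda(p,y)-\lambda(r_u,y)\bigr)
    \le o(u),
  \]
  contradicting \eqref{eq:criterion}.
  By Lemma~\ref{lem:basic}(b), therefore, $\Loss^\Lambda_F(\zeta^T)<\infty$ for all $T$.

  Now suppose that a $\Lambda$-test $V$ for $F$ is unbounded on $\zeta$.
  We will construct a lower semicomputable $W:\Z^*\to[0,\infty)$
  that is unbounded on $\zeta$ and satisfies
  \begin{equation}\label{eq:W}
    \E_r W(\tau,x,\cdot)\le W(\tau)+\delta_\Lambda\bigl(r,F(\tau,x)\bigr)
  \end{equation}
  for all $\tau,x,r$.
  Then $W/C$ is a $\lambda$-test, which contradicts the randomness of $\zeta$.
  Lemma~\ref{lem:upper} yields only bounded processes satisfying \eqref{eq:W},
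  so we will chain infinitely many of them.
  This is a variant of the savings trick for martingales (see, e.g., \cite{DH:2010}),
  with the restarts delayed so as to preserve semicomputability.

  \emph{One link of the chain.}
  Fix an integer $c\ge\max(V(\Box),1)$.
  For $\tau$ extending or equal to $\sigma$, put
  \[
    V_\sigma(\tau):=\frac{V(\tau)}{c+\Loss^\Lambda_F(\sigma)},
  \]
  understood as $0$ if the denominator is infinite.
  The reciprocal of the denominator is a computable number in $[0,1]$.
  Hence $V_\sigma$ is lower semicomputable uniformly in $\sigma$
  and satisfies \eqref{eq:test} for $\Lambda$.
  By Lemma~\ref{lem:basic}(a), $V_\sigma(\sigma)\le1$.
  Let $U_\sigma$ consist of the sequences that have a prefix $\tau'$
  extending $\sigma$ with $V_\sigma(\tau')>3$.
  This set is computably enumerable uniformly in $\sigma$ and does not contain $\sigma$.
  Define
  \[
    W_\sigma(\tau):=
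    \begin{cases}
      3/4 & \text{if }\tau\in U_\sigma,\\
      \phi(V_\sigma(\tau)) & \text{otherwise}.
    \end{cases}
  \]
  Since $\phi(3)=3/4$, this is the larger of
  $\phi(\min(V_\sigma(\tau),3))$ and $\frac34\mathbf{1}_{U_\sigma}(\tau)$,
  and so it is uniformly lower semicomputable.
  Also, $W_\sigma(\sigma)\le1/2$.
  The process $W_\sigma$ satisfies \eqref{eq:W}.
  For $\tau\in U_\sigma$ this is because $W_\sigma$ stays constant.
  For $\tau\notin U_\sigma$ it follows from Lemma~\ref{lem:upper},
  as $W_\sigma(\tau,x,\cdot)\le\phi(V_\sigma(\tau,x,\cdot))$.

  \emph{The chain.}
  Call $\Box$ a \emph{checkpoint} of rank $0$.
  The \emph{successors} of a checkpoint $\sigma$ of rank $n$
  are the sequences $\tau$ that are minimal, in the prefix order, with the following property:
  within $|\tau|$ steps, the enumeration of $U_\sigma$ outputs a prefix of $\tau$.
  They are checkpoints of rank $n+1$, and they belong to $U_\sigma$.
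  The set of checkpoints is decidable, and their ranks are computable.
  Put $W(\Box):=1/2$ and, for $\tau\ne\Box$,
  \[
    W(\tau):=n/4+W_\sigma(\tau),
  \]
  where $\sigma$ is the longest checkpoint that is a proper prefix of $\tau$ and $n$ is its rank.
  Then $W$ is lower semicomputable.
  If $\tau$ is not a checkpoint, \eqref{eq:W} is inherited from $W_\sigma$.
  If $\tau$ is a checkpoint of rank $m$, then
  $W(\tau)=m/4+1/2\ge m/4+W_\tau(\tau)$, and \eqref{eq:W} is inherited from $W_\tau$.
  On $\zeta$ the loss $\Loss_F^\Lambda$ is finite and $V$ is finite but unbounded,
  so every checkpoint on $\zeta$ has a successor on $\zeta$.
  Thus $W(\zeta^T)\to\infty$, and the part ``if'' is proved.

  \emph{Mixable $\Lambda$.}
  By Lemma~\ref{lem:domination} and $\delta_\Lambda\le d_\Lambda$,
  \eqref{eq:concave} implies \eqref{eq:criterion}.
  For the converse we use the familiar passage from mixability to a variance bound
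  (cf.\ \cite{EGMRW:2015}).
  Let $\Lambda$ be $\eta$-mixable with $\eta\le1$.
  Every point of $\PP^\circ$ has a neighbourhood $U\subseteq\PP^\circ$ such that
  $g:=\Lambda(p)-\Lambda(r)$ satisfies $|g|\le1$ for all $r,p\in U$.
  Write $d:=d_\Lambda(r,p)=\E_r g$.
  Lemma~\ref{lem:mixability} gives $\E_r e^{-\eta g}\le1$,
  and since $e^{-u}\ge1-u+u^2/3$ for $|u|\le1$, we get $\E_r g^2\le3d/\eta$.
  Apply Lemma~\ref{lem:upper} to $a:=1$ and $b:=1+\eta g/6$.
  Since $\phi(1+u)-\phi(1)\ge(u-u^2)/4$ for $u\ge-1$,
  \[
    \delta_\Lambda(r,p)
    \ge\frac14\left(\frac{\eta d}{6}-\frac{\eta^2}{36}\cdot\frac{3d}{\eta}\right)
    =\frac{\eta d}{48}.
  \]
  So \eqref{eq:criterion} gives $d_\Lambda\le(48C/\eta)d_\lambda$ on $U\times U$.
  The constant does not depend on $U$,
  and Lemma~\ref{lem:domination} gives \eqref{eq:concave}.
\end{proof}

\section{The Necessity of Mixability}

There is a more literal way to extend Vovk's definition.
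Say that $F$ is \emph{unbeatable} on $\zeta$ under $\lambda$ if
$\Loss^\lambda_F(\zeta^T)\le L(\zeta^T)+O(1)$
for every upper semicomputable superloss process $L$ under $\lambda$.
Here the competitor may fall arbitrarily far behind before getting ahead.
For CPM loss functions unbeatability is the same as randomness,
by Proposition~\ref{prop:agree}.
For every other CP loss function it does not even follow from log randomness.

\begin{theorem}\label{thm:literal}
  Let $\lambda$ be a CP loss function that is not mixable.
  There are prediction algorithms $F$ and $G$ and a sequence $\zeta$,
  random with respect to $F$ under the log loss function, such that
  \[
    \sup_T\bigl(\Loss^\lambda_F(\zeta^T)-\Loss^\lambda_G(\zeta^T)\bigr)=\infty.
  \]
\end{theorem}
\begin{proof}
  Let $n\ge1$ and $a:=4^n$.
  By Lemmas~\ref{lem:mixability} and~\ref{lem:domination},
  the inequality $d_\lambda\le a\,d_{\ln}$ fails in every neighbourhood of some point of $\PP^\circ$.
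  So there are rational $p_n,q_n\in\PP^\circ$ with $|\lambda(p_n)-\lambda(q_n)|<1$
  and $d_\lambda(q_n,p_n)>a\,d_{\ln}(q_n,p_n)$.
  By \eqref{eq:Gibbs}, $\E_{p_n}e^{(\lambda(p_n)-\lambda(q_n))/a}>1$.
  Hence there is a rational $g_n\in[-1,1]^{\Y}$ with
  \[
    g_n<\lambda(p_n)-\lambda(q_n),
    \qquad
    \E_{p_n}e^{g_n/a}>1.
  \]
  A rational triple $(p_n,q_n,g_n)$ satisfying these two inequalities
  can be found from $n$ by search.

  Divide the trials into consecutive blocks $n=1,2,\dots$.
  In block $n$, $F$ predicts $p_n$ and $G$ predicts $q_n$.
  The block ends as soon as the sum $S$ of the values $g_n(y)$ observed in it leaves $(-a,a)$.
  Fix the objects and draw each label from the prediction of $F$.
  By Lemma~\ref{lem:basic}(c), $\zeta$ is almost surely random under the log loss function.
  Every block ends almost surely, since $g_n\ne0$ and $p_n\in\PP^\circ$.

  Let $\pi_n$ be the probability that block $n$ ends with $S\ge a$.
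  Within the block, $e^{S/a}$ is a submartingale bounded by $e^2$,
  so $1\le\pi_ne^2+e^{-1}$ and $\pi_n>1/12$.
  The blocks are independent, and therefore almost surely infinitely many of them end in this way.
  At the end of such a block $n$,
  the loss of $F$ exceeds that of $G$ by at least $4^n-\sum_{m=1}^{n-1}(4^m+1)$,
  which tends to infinity.
\end{proof}

\begin{corollary}\label{cor:literal}
  Let $\lambda$ be CPM and $\Lambda$ be CP.
  Unbeatability under $\lambda$ implies unbeatability under $\Lambda$, for all $F$ and $\zeta$,
  if and only if \eqref{eq:concave} holds.
\end{corollary}
\begin{proof}
  Either condition forces $\Lambda$ to be mixable:
  the first by Corollary~\ref{cor:fundamental} and Theorem~\ref{thm:literal},
  the second by Lemmas~\ref{lem:domination} and~\ref{lem:mixability}.
  Now apply Theorem~\ref{thm:main}.
\end{proof}

\section{Quantitative Statements}
\label{sec:quantitative}

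In this section all loss functions are CPM, so that deficiencies are defined.
Together with Theorem~\ref{thm:main}, the next proposition shows
that every implication $\lambda\Rightarrow\Lambda$ comes from a linear inequality
between deficiencies, and it determines the possible coefficients.
Its part ``if'' is in essence the argument of \cite{Vovk:2015}.

\begin{proposition}\label{prop:constant}
  Let $\lambda$ and $\Lambda$ be CPM and let $C>0$ be computable.
  Every prediction algorithm $F$ has a constant $c_F$ with
  $D^\Lambda_F\le CD^\lambda_F+c_F$
  if and only if $CH_\lambda-H_\Lambda$ is concave.
\end{proposition}
\begin{proof}
  If $CH_\lambda-H_\Lambda$ is concave, then $d_\Lambda\le Cd_\lambda$.
  By Proposition~\ref{prop:agree} there is a $\Lambda$-test $V\ge D_F^\Lambda$.
  Then $V/C$ is a $\lambda$-test, and so $V/C\le D^\lambda_F+O(1)$.

  Otherwise there are rational $r,p\in\PP^\circ$ with $d_\Lambda(r,p)>Cd_\lambda(r,p)$.
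  Let $F$ always predict $p$, let $R$ always predict $r$,
  and draw the labels independently from $r$.
  By Lemma~\ref{lem:basic}(c), $D_R^\lambda(\zeta^T)$ is almost surely bounded.
  The strong law of large numbers then gives
  \[
    D^\lambda_F(\zeta^T)
    =\Loss^\lambda_F(\zeta^T)-\Loss^\lambda_R(\zeta^T)+O(1)
    =Td_\lambda(r,p)+o(T),
  \]
  and likewise for $\Lambda$.
  So $D^\Lambda_F(\zeta^T)-CD^\lambda_F(\zeta^T)\to\infty$.
\end{proof}

In particular, in Vovk's inequality $D_F^{\ln}\ge\eta D^\lambda_F-O(1)$
the coefficient $\eta$ cannot be raised above the mixability constant of $\lambda$.

Now let $\lambda$ be a smooth binary loss function with $H_\lambda''<0$ on $(0,1)$.
Suppose $\lambda_0$ has a zero of order $k\ge2$ at $0$
and $\lambda_1$ has a zero of order at most $k$ at $1$;
for the Brier and spherical loss functions, $k=2$.
The proof of Theorem~2 in \cite{Vovk:2015} uses polynomially decreasing predictions
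to make $D^{\ln}_F(\zeta^T)$ grow as $T^{1-1/k-\epsilon}$
on a sequence that is random under $\lambda$.
We show that the exponent $1-1/k$ is the best possible for such predictions.
By \eqref{eq:binary}, $-H_\lambda''(u)$ is at least a positive constant times $(u(1-u))^{k-2}$.
Restricting the integral in $d_\lambda(r,p)=\bigl|\int_p^r(r-u)H_\lambda''(u)\,du\bigr|$
to the middle third of the interval, we obtain, for some integer $B\ge1$,
\begin{equation}\label{eq:power}
  \|r-p\|_1^k\le Bd_\lambda(r,p)\qquad\text{for all }r\in\PP,\ p\in\PP^\circ.
\end{equation}

\begin{proposition}\label{prop:rate}
  Let $\Y$ be finite, and let $\lambda$ be a CPM loss function
  satisfying \eqref{eq:power} for an integer $k\ge2$.
  Suppose that, for some constant $a$,
  the prediction of $F$ at step $t$ always gives each label probability at least $(t+1)^{-a}$.
  If $\zeta$ is random with respect to $F$ under $\lambda$, then
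  \[
    D^{\ln}_F(\zeta^T)=O\bigl(T^{1-1/k}\ln T\,\ln\ln T\bigr).
  \]
\end{proposition}
\begin{proof}
  For numbers $0<v<u\le1$ we have $u\ln(u/v)\le(u-v)(1+\ln(1/v))$.
  So there is an integer $A$ such that $d_{\ln}(r,p)\le Aj\|r-p\|_1$
  for all $j\ge1$, all $r$, and all predictions $p$ made by $F$ in the first $2^{jk}$ steps.
  Since $u\le2^{-j}+2^{j(k-1)}u^k$ for $u\ge0$, \eqref{eq:power} gives
  \[
    d_{\ln}(r,p)\le M_j\bigl(d_\lambda(r,p)+2^{-jk}\bigr),
    \qquad
    M_j:=ABj2^{j(k-1)}.
  \]
  Because $\K^{\ln}$ is a superloss process,
  the finite function $D^{\ln}_F$ satisfies \eqref{eq:test} for the log loss function.
  Let $\sigma'$ be $\sigma$ cut to length at most $2^{jk}$.
  By Lemma~\ref{lem:super},
  \[
    L_j(\sigma):=\Loss^\lambda_F(\sigma)-D^{\ln}_F(\sigma')/M_j+2^{-jk}|\sigma'|
  \]
  is a superloss process under $\lambda$.
  The $L_j$ are uniformly upper semicomputable, and $L_j(\Box)$ is bounded in $j$.
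  Comparing $\K^\lambda$ with their mixture with weights $j^{-2}$ gives
  $\K^\lambda\le L_j+O(\ln(j+1))$ uniformly in $j$.
  For $T\le2^{jk}$ this means that
  \[
    D^{\ln}_F(\zeta^T)\le M_j\bigl(D^\lambda_F(\zeta^T)+O(\ln(j+1))\bigr).
  \]
  Take $j:=\lceil(\log_2T)/k\rceil$.
\end{proof}

Some lower bound on the predictions is indispensable.
Let $f$ be any computable function with nonnegative integer values,
let $F$ predict $p_t:=e^{-f(t)-t}\le1/(t+1)$,
and let the binary labels be independent and equal to $1$ with probabilities $1/(t+1)$.
By Lemma~\ref{lem:basic}(c), $\zeta$ is almost surely random under the Brier loss function.
Almost surely, too, $y_T=1$ infinitely often,
and for these $T$ we have $D^{\ln}_F(\zeta^T)\ge f(T)+T-T\ln2-O(1)$.

\section{Anticipated Questions}

\begin{Question}
  Could \eqref{eq:concave} serve as the criterion for all CP loss functions?
\end{Question}
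No.
The binary boosting loss function,
$\Lambda_0(p)=\sqrt{p/(1-p)}=1/\Lambda_1(p)$,
has $-H_\Lambda''(p)=\frac12(p(1-p))^{-3/2}$.
By Corollary~\ref{cor:fundamental} it determines the same notion of randomness
as the log loss function,
although $CH_{\ln}-H_\Lambda$ is not concave for any $C$.

\begin{Question}
  Do non-mixable loss functions give any new notions of randomness?
\end{Question}
Yes.
Let $\nu$ be the Cantor distribution and, following Schervish \cite{Schervish:1989},
put $\lambda_0(p):=\int_0^pu\,\nu(du)$ and $\lambda_1(p):=\int_p^1(1-u)\,\nu(du)$.
Then $\lambda$ is CP and $-H_\lambda''=\nu$ in the sense of distributions.
Suppose a CPM loss function $\Lambda$ determines the same notion of randomness.
The measure $-H_\Lambda''$ is at most $C\nu$ by Theorem~\ref{thm:main},
and it is absolutely continuous by Lemmas~\ref{lem:domination} and~\ref{lem:mixability}.
So it vanishes, and $d_\Lambda=0$.
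Then $\Lambda\Rightarrow\lambda$ forces $\delta_\lambda=0$.
This is impossible, since $\delta_\lambda(r,p)=0$ implies $d_\lambda(r,p)=0$.

\begin{Question}
  Why does the additive constant in Proposition~\ref{prop:constant} depend on $F$,
  when the one in \cite{Vovk:2015} is stated as independent of $F$?
\end{Question}
The dependence cannot be avoided.
For each $\sigma$ some algorithm has zero loss on $\sigma$,
so a uniform constant would give $\K^{\ln}\le2\K^{\mathrm{Brier}}+O(1)$
for the binary Brier loss function, which is $2$-mixable.
On sequences of length $T$ the right-hand side is at most $T/2+O(1)$,
while the left-hand side can be as large as $T\ln2-O(1)$.
The two theorems of \cite{Vovk:2015} are not affected.

\begin{Question}
  What is left open?
\end{Question}
Corollary~\ref{cor:literal} does not say what follows from unbeatability
under a non-mixable loss function.
We also do not know whether closure under addition can be dropped from Theorem~\ref{thm:family},
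or what the exact logarithmic factor in Proposition~\ref{prop:rate} is.

\section{Conclusion}

Whether one computable proper loss function makes another redundant
is decided by a single inequality between divergences,
and for mixable loss functions by comparing the concavity of their entropies.
As far as optimality to within a constant is concerned,
there is nothing to choose between the Brier and spherical loss functions,
and no collection of bounded loss functions can replace the log loss function.

\end{document}
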